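\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Cycle-Based Stability Certificate for Lossy Structure-Preserving Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gholami and Sun certify small-signal stability of a lossy structure-preserving model when a locally measured ratio $\rho_i$ is at most $1/2$ at every generator. We keep their assumption on line angles and their layout, in which each generator sits behind its own reactance. We replace the separate bounds by one closed-form inequality for each meshed block of the network, so that generators share a common margin. If every meshed block has a Hamiltonian cycle, or if at most two ratios exceed $1$, the new condition is necessary and sufficient for stability of all systems with the given topology and ratios. On every topology it allows $\rho_i\le 1$, and no larger constant is valid for all topologies. On the WSCC system, one ratio may be $500$ if the other two are at most $1$. A frequency-dependent version covers arbitrary layouts. The proof extends the Kellogg--Stephens eigenvalue bound to buses with different dynamics.
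\end{abstract}

\section{Introduction}
\subsection{Motivation}
Line losses make the linearized swing equations nonsymmetric, and an equilibrium can then lose stability through growing oscillations. A certificate that excludes this using only generator data needs neither line parameters nor load models. The known certificate of this kind imposes the same bound on every machine, and becomes inconclusive as soon as one machine fails it. This paper determines how much more the same data can guarantee when the network graph is known.

\subsection{Related works}
For the model of Bergen and Hill \cite{BH}, Gholami and Sun \cite[Theorem 1]{GS} prove stability under the condition
\begin{equation}\label{eq:GS}
-Q_i-V_i^2B_{ii}\le \frac{d_i^2}{2m_i}\qquad\text{at every generator } i .
\end{equation}
Their argument, developed in \cite{GSfast,GSmicro}, uses diagonal dominance and goes back to Skar \cite{Skar}; see also \cite{Groll}. Other decentralized tests use frequency-domain multipliers \cite{PM,Gorbunov} or matrix phases and measures of asymmetry \cite{KNH}. An exact criterion for lossless networks with known parameters is given in \cite{Hmatrix}. Peng and Liu \cite{PL} identify the best certificate for a given report with the worst case over all systems producing that report. We compute this worst case, for a class of topologies, when the report consists of the graph and the ratios appearing in \eqref{eq:GS}.

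Our method is closest to work on nonnegative matrices. Dmitriev and Dynkin \cite{DD} located eigenvalues by studying the polygon spanned by an eigenvector. Kellogg and Stephens \cite{KS} replaced the matrix size in that bound by the length $c$ of the longest cycle: each nonzero Laplacian eigenvalue $\lambda$ satisfies $|\arg\lambda|\le\pi/2-\pi/c$. Refinements using cycle affinities and winding numbers appear in \cite{OIK,KOI}. These results concern one spectral parameter common to all nodes, whereas unequal generators put a different phase at each bus. The product of cosines in our condition is a relative of the secant criterion for cyclic feedback \cite{AS}, which Arcak extended to cactus graphs \cite{Arcak}.

\subsection{Main results and paper outline}
Under Assumptions \ref{as:angle} and \ref{as:leaf} below, Theorem \ref{th:main} gives a frequency-free certificate that strictly contains \eqref{eq:GS}. Theorem \ref{th:converse} constructs unstable systems, and Corollary \ref{co:exact} lists cases in which the two theorems match. Theorem \ref{th:freq} drops Assumption \ref{as:leaf} and still contains \eqref{eq:GS}. The main tool is Lemma \ref{le:cycle}, a form of the Kellogg--Stephens bound with bus-dependent phases.

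Section \ref{sec:model} fixes the model and Section \ref{sec:main} states the results. Section \ref{sec:num} evaluates them on the WSCC system, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Power system model}\label{sec:model}
\subsection{Structure-preserving model}
The network is a connected simple graph on $n\ge2$ buses, divided into generator buses $\cG$ and load buses $\cL$. The angles obey
\begin{equation}\label{eq:model}
m_i\ddot\delta_i+d_i\dot\delta_i=P_i-\sum_{k=1}^nV_iV_kY_{ik}\cos(\theta_{ik}-\delta_i+\delta_k).
\end{equation}
Here $d_i>0$ at every bus, $m_i>0$ on $\cG$, and $m_i=0$ on $\cL$. The voltages $V_i>0$ and injections $P_i\in\mathbb R$ are constant. The admittance matrix has entries $Y_{ik}\angle\theta_{ik}$. We write $\jj=\sqrt{-1}$.

\subsection{Equilibrium points}
Fix an equilibrium $\delta^*$. We call it \emph{stable} if it is locally exponentially stable once angles are measured from a reference bus. The first assumption is Assumption 1 of \cite{GS}.

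\begin{assumption}\label{as:angle}
$0<\theta_{ik}-\delta_i^*+\delta_k^*<\pi$ for both orientations of every line.
\end{assumption}

Each line thus has two positive weights, and each bus has a total weight:
\begin{align*}
w_{ik}&=V_iV_kY_{ik}\sin(\theta_{ik}-\delta_i^*+\delta_k^*),\\
\ell_i&=\sum_{k\ne i}w_{ik}=-Q_i-V_i^2B_{ii},
\end{align*}
where $Q_i$ is the reactive injection and $B_{ii}=Y_{ii}\sin\theta_{ii}$. Let $L$ have diagonal entries $\ell_i$ and off-diagonal entries $-w_{ik}$. Put $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$. The eigenvalues of the linearization are the roots of
\[
F(s)=\det(Ms^2+Ds+L).
\]
Choosing a reference bus removes one root at $0$.

In \cite{BH,GS}, a generator bus is an internal node behind a transient reactance. We record this layout explicitly.

\begin{assumption}\label{as:leaf}
Every generator bus has exactly one neighbor, its \emph{terminal}, and this neighbor is a load bus.
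\end{assumption}

\subsection{Singular perturbation model}
This model is \eqref{eq:model} with $m_i=\varepsilon>0$ on $\cL$. An exponentially stable equilibrium of the unperturbed model remains exponentially stable for all sufficiently small $\varepsilon$ \cite[Theorem 2(i)]{GS}. A root of $F$ in the open right half-plane also persists for small $\varepsilon$, by Hurwitz's theorem. Theorems \ref{th:main} and \ref{th:converse} therefore apply to both models.

\section{Main results: A stability certificate}\label{sec:main}
For $i\in\cG$, define the ratio
\[
\rho_i=\frac{m_i\,(-Q_i-V_i^2B_{ii})}{d_i^2},
\]
so that \eqref{eq:GS} reads $\rho_i\le1/2$. We address three questions.
\begin{enumerate}[Q1]
\item Which combinations of ratios guarantee stability on a given topology?
\item When is the answer impossible to improve?
\item What remains true without Assumption \ref{as:leaf}?
\end{enumerate}

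Give generator $i$ the \emph{excess angle}
\begin{equation}\label{eq:alpha}
\alpha_i=\arctan\left[\frac{2}{\rho_i}\left(\frac{\max\{\rho_i-1,0\}}{3}\right)^{3/2}\right]\in\Big[0,\frac\pi2\Big).
\end{equation}
For a load bus $k$, let $\alpha_k$ be the largest excess angle of a generator with terminal $k$, or $0$ if there is none.

A \emph{meshed block} is a maximal $2$-connected subgraph with at least three buses. Under Assumption \ref{as:leaf} it consists of load buses. All paths from a load bus $l$ to a block $\cB$ first meet $\cB$ at the same bus, the \emph{entry bus} of $l$; this is $l$ itself if $l\in\cB$. For $k\in\cB$, set
\[
\alpha_k^{\cB}=\max\{\alpha_l:\ l\in\cL\text{ has entry bus }k\}.
\]
Let $c_{\cB}$ be the length of a longest cycle in $\cB$. We say that angles $\beta_1,\dots,\beta_c\in[0,\pi/2)$ satisfy the \emph{cycle condition} if
\begin{equation}\label{eq:cycle}
\cos\left(\frac{2\pi-\sum_{h=1}^c\beta_h}{c}\right)\le\left(\prod_{h=1}^c\cos\beta_h\right)^{1/c}.
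\end{equation}

Our first theorem addresses Q1.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:angle} and \ref{as:leaf} hold. Suppose that, in every meshed block $\cB$, the $c_{\cB}$ largest of the angles $\alpha_k^{\cB}$, $k\in\cB$, satisfy \eqref{eq:cycle}. Then the equilibrium is stable.
\end{theorem}

The next two statements address Q2. A \emph{realization} of a topology and ratios $\rho_i>0$ is a system \eqref{eq:model} on that graph, with an equilibrium that satisfies Assumption \ref{as:angle} and has those ratios.

\begin{theorem}\label{th:converse}
Fix a topology satisfying Assumption \ref{as:leaf}, and ratios $\rho_i>0$. Suppose $c$ load buses are joined to the $c$ buses of a cycle by pairwise vertex-disjoint paths, possibly of length zero. If their angles $\alpha_k$ violate \eqref{eq:cycle}, then some realization has an eigenvalue with positive real part. It can be built from ordinary passive lines, with $\theta_{ik}=\theta_{ki}\in[\pi/2,\pi)$.
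\end{theorem}

\begin{corollary}\label{co:exact}
Fix a topology satisfying Assumption \ref{as:leaf}, and ratios $\rho_i>0$. Suppose that every meshed block has a Hamiltonian cycle, or that at most two ratios exceed $1$. Then all realizations are stable if and only if the condition of Theorem \ref{th:main} holds.
\end{corollary}

The first alternative includes all outerplanar networks, and in particular rings with radial branches.

For Q3, let $\mu>0$, $\ell>0$ and $\im y>0$, and define
\begin{equation}\label{eq:index}
C_\mu(y,\ell)=\max\Big\{0,\ \sup_{t\ge1/\ell}\big[\mu\arg(1+ty)-\ln|1+ty|\big]\Big\}.
\end{equation}

\begin{theorem}\label{th:freq}
Let Assumption \ref{as:angle} hold, with any layout and any inertias $m_i\ge0$. Suppose no cycle is longer than $c\ge2$. Assume that for every $\omega>0$ there is $\mu>0$ such that
\begin{equation}\label{eq:freq}
\sum_{i\in S}C_\mu(-m_i\omega^2+\jj d_i\omega,\ \ell_i)<2\pi\mu
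\end{equation}
for every set $S$ of at most $c$ buses. Then the equilibrium is stable. If $2m_i\ell_i\le d_i^2$ at every bus, then for each $\omega$ all terms in \eqref{eq:freq} vanish for small $\mu$.
\end{theorem}

The last sentence recovers \eqref{eq:GS} on every layout, for each $\varepsilon\le\min_{k\in\cL}d_k^2/(2\ell_k)$.

\subsection{A scheme for stability assessment}
Each generator computes the single number \eqref{eq:alpha} from the measurements already needed for \eqref{eq:GS}. Each meshed block then evaluates \eqref{eq:cycle} once. Blocks and cycle lengths depend only on the graph. A longest cycle can be hard to find, but the proof of Theorem \ref{th:main} also works with any integer between $c_{\cB}$ and the number of buses in $\cB$.

If no communication is possible, the margin can be divided equally in advance.

\begin{corollary}\label{co:uniform}
For $c\ge3$, let $\rho^*(c)$ be the root greater than $1$ of
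\[
4(\rho-1)^3=27\rho^2\tan^2(\pi/c).
\]
Under Assumptions \ref{as:angle} and \ref{as:leaf}, if no cycle is longer than $c$ and $\rho_i\le\rho^*(c)$ for all $i\in\cG$, then the equilibrium is stable. No larger constant has this property. In particular,
\begin{equation}\label{eq:one}
-Q_i-V_i^2B_{ii}\le d_i^2/m_i\qquad\forall i\in\cG
\end{equation}
is sufficient regardless of cycle length, and its constant $1$ cannot be increased.
\end{corollary}

\subsection{Remarks on Theorem \ref{th:main}}
The angle \eqref{eq:alpha} is the largest amount by which the phase of a generator's response, from terminal angle to absorbed power, exceeds $\pi/2$. It vanishes exactly when \eqref{eq:one} holds at that generator. Thus \eqref{eq:one} by itself is a passivity condition. The substance of Theorem \ref{th:main} is the treatment of generators that are not passive in this sense.

Only $c_{\cB}$ generators count against a block, however many the system contains. Generators with the same entry bus count once. A radial network has no condition to check.

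Necessity in Corollary \ref{co:exact} is a worst-case statement. The unstable realizations may have large resistance-to-reactance ratios and widely different bus sizes. A test that knows the actual line parameters can therefore certify equilibria that fail \eqref{eq:cycle}.

\section{Numerical illustration}\label{sec:num}
The numbers below are evaluations of the formulas above. They do not come from simulations.

\subsection{Equal bounds}
Rounded down, the constants of Corollary \ref{co:uniform} are as follows. Condition \eqref{eq:GS} gives $0.5$ in every column.
\begin{center}
\begin{tabular}{c|cccccc}
$c$&3&4&6&10&100&1000\\\hline
$\rho^*(c)$&23.1&9.44&4.65&2.75&1.21&1.04
\end{tabular}
\end{center}

\subsection{The WSCC system}
The WSCC network used in \cite{GS} has one meshed block, a ring of six buses. Its three generators reach the ring at different buses. By Corollary \ref{co:exact}, all realizations are stable if and only if
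\begin{equation}\label{eq:wscc}
\cos^6\frac{2\pi-\alpha_1-\alpha_2-\alpha_3}{6}\le\cos\alpha_1\cos\alpha_2\cos\alpha_3 .
\end{equation}
For equal ratios this reduces to $\tan(\alpha_i/2)\le(2\sqrt6-\sqrt3)/7$, and the critical ratio lies between $11.4$ and $11.5$. The following values show how the margin can be moved between machines.
\begin{center}
\begin{tabular}{c|ccc}
$(\rho_1,\rho_2,\rho_3)$&left side&right side&\eqref{eq:wscc}\\\hline
$(11,11,11)$&0.279&0.301&holds\\
$(12,12,12)$&0.296&0.274&fails\\
$(25,25,1)$&0.209&0.234&holds\\
$(500,1,1)$&0.111&0.116&holds\\
$(600,1,1)$&0.112&0.106&fails
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conc}
Under Assumptions \ref{as:angle} and \ref{as:leaf}, the generator measurements of \cite{GS} support a strictly weaker stability condition, with one inequality per meshed block. In the cases of Corollary \ref{co:exact}, no test based on the topology and the ratios can certify more. For non-Hamiltonian blocks with three or more ratios above $1$, Theorems \ref{th:main} and \ref{th:converse} need not match, and we have not determined the exact condition. Including a bound on line resistance is another open direction.

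\appendices
\section{Proofs of the main results}
For $\mu>0$, put $\gamma=\arctan\mu$ and
\[
W(\psi)=\mu(\psi+\gamma)+\ln\frac{\cos\gamma}{\cos\psi},\qquad|\psi|<\frac\pi2 .
\]
This function is strictly convex and has minimum $W(-\gamma)=0$. Let $U:[0,\infty)\to[-\gamma,\pi/2)$ be the inverse of its increasing branch. Then $U$ is strictly increasing and strictly concave, and $U(W(\psi))\ge\psi$ for all $\psi$.

Let $\im y>0$ and $a=\arg y-\pi/2$. As $t$ runs over $(0,\infty)$, the angle $\phi=\arg(1+ty)$ increases from $0$ to $a+\pi/2$. Since $\re[(1+ty)e^{-\jj a}]=\cos a$, we have
\begin{gather}
|1+ty|=\cos a/\cos(a-\phi),\label{eq:ray}\\
\mu\phi-\ln|1+ty|=W(a)-W(a-\phi).\label{eq:rayW}
\end{gather}

For $\alpha\in[0,\pi/2)$, define the half-plane
\[
H(\alpha)=\{y\ne0:\ \alpha-\pi/2<\arg y\le\alpha+\pi/2\}.
\]
It is closed under addition, and contains exactly one of $z$ and $-z$ for each $z\neq0$. Extend \eqref{eq:index} by setting $C_\mu(y,\ell)=W(0)$ when $\im y\le0$. The right side of \eqref{eq:rayW} is at most $W(a)$, and is negative if $a\le-\gamma$. Hence
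\begin{equation}\label{eq:Cbound}
C_\mu(y,\ell)\le W(\alpha)\qquad\text{for all }y\in H(\alpha).
\end{equation}

\subsection{Two lemmas}
\begin{lemma}\label{le:cycle}
Consider a finite graph with no cycle longer than $c\ge2$. Give each edge positive weights in both directions, and let $\ell_i>0$ satisfy $\sum_kw_{ik}\le\ell_i$. Let $\alpha\in[0,\pi/2)$ and $y_i\in H(\alpha)$ for all $i$. Suppose that $v\ne0$ satisfies
\begin{equation}\label{eq:mode}
y_iv_i=\sum_kw_{ik}(v_k-v_i)
\end{equation}
at every $i$ with $v_i\ne0$. Then for every $\mu>0$ there is a set $S$ of at most $c$ vertices with $\sum_{i\in S}C_\mu(y_i,\ell_i)\ge2\pi\mu$.
\end{lemma}

\begin{proof}
Write $C_i=C_\mu(y_i,\ell_i)$. We attach to each vertex an arc of length about $C_i$ on a circle of length $2\pi\mu$, and show that $c$ of these arcs cover the circle.

A \emph{point} is a nonzero complex number $p$ with a chosen argument $\phi_p\in\mathbb R$. A \emph{copy} of vertex $i$ is a point with value $v_i\ne0$; for such a copy put $C_p=C_i$. Define
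\[
b_p=\mu\phi_p-\ln|p|,\qquad \chi_p(\tau)=\phi_p+U(\tau-b_p),
\]
the latter for $\tau\ge b_p$. Whenever $|\chi-\phi_p|<\pi/2$,
\begin{multline}\label{eq:level}
b_p+W(\chi-\phi_p)\\=\mu(\chi+\gamma)+\ln\cos\gamma-\ln\re(pe^{-\jj\chi}).
\end{multline}
At $\chi=\chi_p(\tau)$, both sides equal $\tau$. Take $\eta>0$ so small that $U(W(\alpha)+\eta)<\arg y_i+\pi/2$ whenever $\im y_i\le0$.

\emph{Step 1: two comparisons.}

(a) Let $\chi=\chi_p(\tau)$ and $\re(qe^{-\jj\chi})\ge\re(pe^{-\jj\chi})$. Choose $\phi_q$ within $\pi/2$ of $\chi$. By \eqref{eq:level}, $b_q+W(\chi-\phi_q)\le\tau$. Thus $b_q\le\tau$ and $\chi_q(\tau)\ge\chi$. The last inequality is strict if the assumed one is.

(b) Let $b_p,b_q\le\tau<\tau'$, with $\chi_p(\tau)\ge\chi_q(\tau)$ and $\chi_p(\tau')\le\chi_q(\tau')$. Then $b_p\le b_q$. Otherwise strict concavity of $U$ would make $\chi_p-\chi_q$ strictly increasing.

\emph{Step 2: a neighbor that is ahead.} Let $p$ be a copy of $i$, and suppose
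\[
C_i<\tau-b_p\le W(\alpha)+\eta .
\]
We claim that some copy $q$ of a neighbor of $i$ has $b_q\le\tau$ and $\chi_q(\tau)>\chi_p(\tau)$.

Put $\psi=U(\tau-b_p)$ and $t_0=1/\sum_kw_{ik}$; the sum is positive because $y_iv_i\ne0$. By \eqref{eq:mode}, the number $u=(1+t_0y_i)v_i$ is a convex combination of the neighboring values $v_k$. It suffices to choose $\phi_u$ so that $b_u\le\tau$ and $\chi_u(\tau)>\chi_p(\tau)$. Indeed, some neighboring value has at least as large a component as $u$ in the direction $\chi_u(\tau)$, and (a) applies.

Suppose $\im y_i\le0$. Then $C_i=W(0)$, so $0<\psi<\arg y_i+\pi/2$. Hence $\re(y_ie^{-\jj\psi})>0$, and the strict form of (a), applied to $p$ and $u$, gives what we need.

Suppose $\im y_i>0$. Put $a=\arg y_i-\pi/2$, $\phi=\arg(1+t_0y_i)$ and $\phi_u=\phi_p+\phi$. By \eqref{eq:rayW} and $t_0\ge1/\ell_i$,
\[
b_u-b_p=W(a)-W(a-\phi)\le C_i<\tau-b_p .
\]
So $b_u<\tau$, and we must show $U(\tau-b_u)>\psi-\phi$. This is immediate if $\psi-\phi\le-\gamma$, so assume $\phi<\psi+\gamma$. If $a\ge\psi$, then $a+\gamma=\arg(1+ty_i)$ for some $t>t_0$. This gives $C_i\ge W(a)\ge W(\psi)=\tau-b_p$, which is false. Therefore $a<\psi$, and strict convexity yields
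\[
\tau-b_u=W(\psi)-W(a)+W(a-\phi)>W(\psi-\phi).
\]
Applying $U$ proves the claim.

\emph{Step 3: unbounded walks.} For each copy $e$, let
\[
I_e=[b_e,\ b_e+C_e+\eta].
\]
By \eqref{eq:Cbound}, its length is at most $W(\alpha)+\eta$. Call a move $p\to q$ between copies of adjacent vertices \emph{admissible} if $b_q\le b_p$, or if $[b_p,b_q]\subset I_e$ for some copy $e$.

Let $p_0$ be a copy of largest modulus, and let $R$ be the set of copies reachable from it by admissible moves. We claim that $b$ is unbounded above on $R$. Suppose it is bounded.

Set $\tau_h=b_{p_0}+W(0)+h\eta$ for $h\ge0$, so that $\chi_{p_0}(\tau_0)=\phi_{p_0}$. If a copy $q$ has $b_q\le\tau_0$ and $\chi=\chi_q(\tau_0)$, then \eqref{eq:level} gives
\[
\re(qe^{-\jj\chi})=|p_0|\,e^{\mu(\chi-\phi_{p_0})}.
\]
As $|q|\le|p_0|$, we get $\chi\le\phi_{p_0}$. Step 2 therefore forces $\tau_0-b_{p_0}\le C_{p_0}$.

For $h\ge1$, let $p_h$ maximize $\chi_q(\tau_h)$ over $q\in R$ with $b_q\le\tau_h$. Only copies with $\phi_q>\phi_{p_0}-\pi/2$ can compete with $p_0$. Since $b$ is bounded above on $R$, finitely many of these lie in $R$. So the maximizers exist, and there is a first $h\ge1$ with $\tau_h-b_{p_h}>C_{p_h}$.

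For this $h$, the interval $[b_{p_h},\tau_h]$ lies in some $I_e$. If $b_{p_h}>\tau_{h-1}$, take $e=p_h$. Otherwise (b) gives $b_{p_{h-1}}\le b_{p_h}$, and minimality of $h$ gives $\tau_h\le b_{p_{h-1}}+C_{p_{h-1}}+\eta$; take $e=p_{h-1}$.

Step 2 now applies to $p_h$ at $\tau_h$. It gives a copy $q$ with $b_q\le\tau_h$ and $\chi_q(\tau_h)>\chi_{p_h}(\tau_h)$. The move $p_h\to q$ is admissible, so $q\in R$. This contradicts the choice of $p_h$.

\emph{Step 4: covering the circle.} Let the graph have $N$ vertices. By Step 3, some admissible walk increases $b$ by more than $N(W(\alpha)+\eta)$. Erase loops in the underlying walk on the graph. This divides the moves into a simple path and closed walks, each of which is a cycle or one edge traversed in both directions. The path has fewer than $N$ moves, and each increases $b$ by at most $W(\alpha)+\eta$. Hence one of the closed walks has positive total increment. It has at most $c$ moves.

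Modulo $2\pi\mu$, both $b_p$ and $I_p$ depend only on the vertex of $p$. The closed walk therefore traces a loop of positive winding number on $\mathbb R/2\pi\mu\mathbb Z$, and its increasing moves cover this circle. Each such move lies in the arc of one vertex. Thus $\sum_{i\in S}(C_i+\eta)\ge2\pi\mu$ for a set $S$ of at most $c$ vertices. There are finitely many sets $S$, so letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{lemma}\label{le:homotopy}
Fix $m_i\ge0$ and $d_i>0$. Suppose the weights can be deformed continuously, through positive weights, to symmetric ones, with $F(\jj\omega)\ne0$ for all $\omega>0$ throughout. Then the original equilibrium is stable.
\end{lemma}

\begin{proof}
The degree and leading coefficient of $F$ do not depend on the weights. At every stage $L$ is an irreducible singular M-matrix, so its principal minors $\Delta_i$ of order $n-1$ are positive. Hence $F(0)=0$ and $F'(0)=\sum_id_i\Delta_i>0$. The real polynomial $F(s)/s$ thus never has a root on the imaginary axis.

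For symmetric weights, $L$ is positive semidefinite. A root $s$ with null vector $v$ satisfies
\[
(v^*Mv)s^2+(v^*Dv)s+v^*Lv=0,
\]
so $s=0$ or $\re s<0$. By continuity, all roots of $F(s)/s$ lie in the open left half-plane for the original weights as well. Stability follows by linearization.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We can deform the weights to symmetric ones while keeping $\ell_i$ fixed for $i\in\cG$. This preserves the ratios. By Lemma \ref{le:homotopy}, it suffices to prove $F(\jj\omega)\ne0$ for $\omega>0$ and arbitrary positive weights with the given ratios.

\emph{Step 1: eliminating the generators.} Put $z_i(s)=m_is^2+d_is$. For $\re s\ge0$ we have $z_i(s)+\ell_i\ne0$. Eliminating the generator coordinates shows that $F(s)=0$ if and only if \eqref{eq:mode} has a nonzero solution on the graph of load buses, with
\begin{equation}\label{eq:y}
y_k(s)=d_ks+\sum_{i\in\cG:\ i\sim k}w_{ki}\,\frac{z_i(s)}{z_i(s)+\ell_i}.
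\end{equation}
Here $i\sim k$ means that $k$ is the terminal of $i$.

At $s=\jj\omega$, the term $g_i$ of generator $i$ is a positive multiple of $|z_i|^2+\ell_iz_i$. So $\im g_i>0$ and, with $x=m_i\omega/d_i$,
\begin{equation}\label{eq:phase}
-\frac{\re g_i}{\im g_i}=\frac{x(\rho_i-1-x^2)}{\rho_i}\le\tan\alpha_i .
\end{equation}
If $\rho_i>1$, equality holds at $x=\sqrt{(\rho_i-1)/3}$.

Fix $\omega$, write $y_k=y_k(\jj\omega)$, and put $\hat\alpha_k=\max\{\arg y_k-\pi/2,0\}$. Then $\im y_k>0$ and $\hat\alpha_k\le\alpha_k$. Because $d_k>0$, the last inequality is strict when $\alpha_k>0$. Define $\hat\alpha_k^{\cB}$ from the $\hat\alpha_l$ in the same way as $\alpha_k^{\cB}$.

\emph{Step 2: choosing $\mu$.} From now on, each bridge between load buses also counts as a block, with $c_{\cB}=2$. Condition \eqref{eq:cycle} always holds for $c=2$, since its left side is negative. We claim that each block has a $\mu>0$ with
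\begin{equation}\label{eq:budget}
\sum_{k\in S}W(\hat\alpha_k^{\cB})<2\pi\mu\quad\text{for all }S\subset\cB,\ |S|\le c_{\cB}.
\end{equation}

Let $c=c_{\cB}$, let $\beta_1\ge\dots\ge\beta_c$ be the largest angles $\alpha_k^{\cB}$, and let $A$ be their mean. Put $\gamma_0=2\pi/c-A$. If $\gamma_0\le0$, then $|\gamma_0|<A$, and concavity of $\ln\cos$ gives $\cos\gamma_0>\cos A\ge(\prod_h\cos\beta_h)^{1/c}$. This contradicts \eqref{eq:cycle}, so $\gamma_0>0$. For any $\mu=\tan\gamma$,
\begin{equation}\label{eq:sumW}
\sum_hW(\beta_h)-2\pi\mu=c\mu(\gamma-\gamma_0)+\ln\frac{\cos^c\gamma}{\prod_h\cos\beta_h}.
\end{equation}
Since $W$ is positive and increasing on $[0,\pi/2)$, the sum in \eqref{eq:budget} is at most $\sum_hW(\beta_h)$. It is strictly smaller if $\beta_1>0$.

If $\gamma_0\ge\pi/2$, then \eqref{eq:sumW} is negative for $\gamma$ close to $\pi/2$. If $\gamma_0<\pi/2$, take $\gamma=\gamma_0$. Then \eqref{eq:sumW} is nonpositive by \eqref{eq:cycle}, and negative if $\beta_1=0$. This proves \eqref{eq:budget} in all cases.

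\emph{Step 3: eliminating the blocks.} Suppose $v\ne0$ solves \eqref{eq:mode} on the load buses. Let $r$ maximize $\hat\alpha_k$, and put $\alpha^*=\hat\alpha_r$. For $0\le\sigma\le\alpha^*$, let
\[
K(\sigma)=H(\alpha^*)\cap H(\sigma).
\]
These sets are closed under addition and increase with $\sigma$.

We remove blocks one at a time, absorbing each into the entry bus of $r$. Let $\sigma_k$ be the largest $\hat\alpha_l$ among $k$ and the buses absorbed into it so far. We maintain two properties: $v$ is a nonzero solution of \eqref{eq:mode} on the remaining graph, and $y_k\in K(\sigma_k)$. Both hold initially.

Choose a leaf block $\cB$ of the remaining block tree, rooted at $r$, and let $e$ be the entry bus of $r$. Each $k\in\cB\setminus\{e\}$ has all its remaining neighbors in $\cB$, and $\sigma_k=\hat\alpha_k^{\cB}$. Also $\hat\alpha_e^{\cB}=\alpha^*$. Put $\sigma=\max_{k\in\cB\setminus\{e\}}\sigma_k$.

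Consider $\cB$ alone, with coefficients $y_k$ for $k\ne e$ and any coefficient from $H(\alpha^*)\cup H(\sigma)$ at $e$. All coefficients then lie in one of these two half-planes. By \eqref{eq:Cbound}, $C_\mu\le W(\hat\alpha_k^{\cB})$ at every $k\in\cB$. So Lemma \ref{le:cycle} and \eqref{eq:budget} show:

$(*)$ No nonzero vector on $\cB$ satisfies these equations at all of its nonzero entries.

If $v_e=0$, then $(*)$ forces $v=0$ on $\cB$, and we put $z=0$. If $v_e\ne0$, put
\[
z=\sum_{k\in\cB\setminus\{e\}}w_{ek}(1-v_k/v_e).
\]
In the latter case, $v$ solves the equations on $\cB$ with coefficient $-z$ at $e$. By $(*)$, $-z$ lies in neither half-plane. Hence $z=0$ or $z\in K(\sigma)$.

Delete $\cB\setminus\{e\}$ and replace $y_e$ by $y_e+z\in K(\max\{\sigma_e,\sigma\})$. Both properties are preserved. When only $r$ remains, we have $y_rv_r=0$ with $y_r\ne0$ and $v_r\ne0$, a contradiction. \hfill$\square$

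\subsection{Proof of Theorem \ref{th:converse}}
Let the cycle be $k_1,\dots,k_c$, with indices modulo $c$. Let the selected bus $r_h$ be joined to $k_h$ by a path of length $n_h$, and put $\beta_h=\alpha_{r_h}$.

\emph{Step 1: angles.} There are $\phi_h\in(0,\beta_h+\pi/2)$ with
\begin{equation}\label{eq:phi}
\sum_h\phi_h=2\pi,\qquad\prod_h\cos(\phi_h-\beta_h)>\prod_h\cos\beta_h .
\end{equation}
To see this, let $\Sigma=\sum_h\beta_h$. If $\Sigma<2\pi$, take $\phi_h=\beta_h+(2\pi-\Sigma)/c$; failure of \eqref{eq:cycle} gives both $(2\pi-\Sigma)/c<\pi/2$ and \eqref{eq:phi}. If $\Sigma\ge2\pi$, take $\phi_h=2\pi\beta_h/\Sigma$ and perturb slightly, keeping the sum, to make all entries positive.

\emph{Step 2: bus parameters.} Give both directions of each generator line the weight $\ell_i=\rho_id_i^2/m_i$. Multiplying $m_i$, $d_i$ and $\ell_i$ by a common factor preserves $\rho_i$ and scales that generator's term in \eqref{eq:y}.

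If $\beta_h>0$, pick a generator at $r_h$ with this excess angle, and set $d_i=1$, $m_i=\sqrt{(\rho_i-1)/3}$. Make all other terms of $y_{r_h}$ small. If $\beta_h=0$, set $d_{r_h}=1$ and make the generator terms small. By \eqref{eq:phase}, $\arg y_{r_h}(\jj)$ is then as close as we wish to $\beta_h+\pi/2$. Choose the remaining inertias and dampings arbitrarily.

Take $s_0$ near $\jj$ with $\re s_0>0$, take $T$ large, and put
\[
\tilde y_h=\frac{y_{r_h}(s_0)}{1+n_hy_{r_h}(s_0)/T},\qquad a_h=\arg\tilde y_h-\frac\pi2 .
\]
By continuity, we may assume that $\im\tilde y_h>0$ and that Step 1 holds with $a_h$ in place of $\beta_h$.

Now increase $\phi_1$ toward $a_1+\pi/2<\pi$, decreasing the other $\phi_h$ proportionally to keep the sum $2\pi$. The product $\prod_h\cos(\phi_h-a_h)$ tends to $0$, so at some stage it equals $\prod_h\cos a_h$. By \eqref{eq:ray}, there are $t_h>0$ with
\begin{equation}\label{eq:ring}
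\prod_h(1+t_h\tilde y_h)=1 .
\end{equation}

\emph{Step 3: weights.} We first allow some parameters to vanish. Give the direction $k_h\to k_{h+1}$ weight $1/t_h$, and both directions of each path line weight $T$. Set all other weights between load buses to $0$. At each path bus other than the $r_h$, scale $y_k$ by the factor $0$.

Set $v_{k_1}=1$ and $v_{k_{h+1}}=(1+t_h\tilde y_h)v_{k_h}$, which is consistent by \eqref{eq:ring}. At distance $q$ from $r_h$ along its path, give $v$ the value
\[
v_{k_h}\,\frac{1+q\,y_{r_h}(s_0)/T}{1+n_h\,y_{r_h}(s_0)/T}.
\]
Set $v=0$ elsewhere. Substitution shows that $v$ solves \eqref{eq:mode} at $s_0$.

The determinant of this linear system is holomorphic for $\re s>0$. It does not vanish for real $s>0$. Indeed, at a bus where a nonzero solution has largest modulus, \eqref{eq:mode} forces $y_k=0$ and propagates the same value along all positive weights. But from every bus these weights lead to a bus with $y_k>0$.

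Replace the zero weights and zero factors by small positive numbers. By Hurwitz's theorem, the determinant keeps a zero with positive real part. This zero is a root of $F$.

\emph{Step 4: physical lines.} Number the load buses. Multiply the equation of load bus $k$ by $\Lambda^k$, by scaling $d_k$, the weights $w_{kl}$ toward load buses, and the generators at $k$. This changes neither the ratios nor the root. For large $\Lambda$, we have $w_{kl}>w_{lk}$ on every line between load buses with $k>l$.

Take all $V_i=1$, and choose load angles $\delta_k^*\in(0,\pi/2)$ strictly increasing in $k$. For a line with $k>l$, put $\Delta=\delta_k^*-\delta_l^*$ and define its admittance by
\[
Y_{kl}\sin\t\theta_{kl}=\frac{w_{kl}+w_{lk}}{2\cos\Delta},\quad
Y_{kl}\cos\theta_{kl}=\frac{w_{lk}-w_{kl}}{2\sin\Delta}.
\]
Then $\theta_{kl}\in(\pi/2,\pi)$, and the line has the required two weights. Connect each generator by a lossless line with $Y_{ik}=\ell_i$ and zero angle difference. Finally, choose the injections $P_i$ so that $\delta^*$ is an equilibrium of \eqref{eq:model}. All weights are positive, so Assumption \ref{as:angle} holds. \hfill$\square$

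\subsection{Proof of Theorem \ref{th:freq}}
Deform $w_{ik}$ linearly to $\min\{w_{ik},w_{ki}\}$. The row sums never exceed the original $\ell_i$. Fix $\omega>0$ and put $y_i=-m_i\omega^2+\jj d_i\omega$. These numbers lie in $H(\alpha)$ with $\alpha=\max_i\arg y_i-\pi/2\ge0$. By Lemma \ref{le:cycle} and \eqref{eq:freq}, $F(\jj\omega)\ne0$ throughout the deformation. Lemma \ref{le:homotopy} gives stability.

Now suppose $2m_i\ell_i\le d_i^2$ for all $i$. For $t\ge1/\ell_i$,
\[
|1+ty_i|^2=1+t\omega^2(td_i^2-2m_i)+t^2m_i^2\omega^4>1,
\]
and this expression tends to infinity with $t$. Thus $\ln|1+ty_i|\ge\kappa$ for some $\kappa>0$ independent of $i$ and $t$. All terms in \eqref{eq:freq} vanish when $\mu\le\kappa/\pi$. \hfill$\square$

\subsection{Proofs of Corollaries \ref{co:exact} and \ref{co:uniform}}
Sufficiency in Corollary \ref{co:exact} is Theorem \ref{th:main}. Suppose the condition fails in $\cB$. The load buses with a given entry bus form a connected set, and these sets are disjoint. So we can join each $k\in\cB$ to a bus attaining $\alpha_k^{\cB}$, using disjoint paths. If $\cB$ is Hamiltonian, Theorem \ref{th:converse} applies directly.

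If at most two ratios exceed $1$, then at most two buses of $\cB$ have $\alpha_k^{\cB}>0$. By Menger's theorem, they can be joined to a longest cycle by disjoint paths in $\cB$ that meet the cycle only at their ends. Extend these paths to the buses attaining the two angles, and use paths of length zero at the other cycle buses. Theorem \ref{th:converse} applies again.

For Corollary \ref{co:uniform}, the function $(\rho-1)^3/\rho^2$ increases from $0$ to $\infty$ on $[1,\infty)$. So $\rho^*(c)$ is well defined, exceeds $1$, and tends to $1$ as $c\to\infty$. Moreover, $\rho_i\le\rho^*(c)$ is equivalent to $\alpha_i\le\pi/c$. In that case, for each meshed block, the left side of \eqref{eq:cycle} is at most $\cos(\pi/c_{\cB})$ and the right side is at least this number. Theorem \ref{th:main} gives stability.

Conversely, take a ring of $c$ load buses, each with one generator of the same ratio $\rho>\rho^*(c)$. The common excess angle satisfies $\alpha>\pi/c$, so $|2\pi/c-\alpha|<\alpha$ and \eqref{eq:cycle} fails. Theorem \ref{th:converse} gives an unstable realization. The statements about \eqref{eq:one} follow from $\rho^*(c)>1$ and $\rho^*(c)\to1$. \hfill$\square$

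\end{document}
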